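# Complete Semidefinite Safety Filters for Matrix Constraints: One Half Is the Optimal Worst-Case Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter should correct unsafe controllers, leave safe ones alone, vary regularly with the state, and be cheap to evaluate. When safety means keeping a matrix positive semidefinite, matrix optimal decay (MOD) certifies every safe input at a given boundary point. We study the closed-loop version of this property: a filter is *complete* if it returns unchanged every safe controller with a prescribed Lipschitz constant. We consider compact, well-posed safe sets defined by a matrix with locally Lipschitz derivative. A sound, complete, Lipschitz filter always exists. MOD with square-root decay gives a sound and complete filter that needs one semidefinite program and is Hölder continuous with exponent 1/2. Our main result is that this exponent is optimal in the worst case. For an explicit convex safe set, no sound and complete filter has a better exponent if its unmodified inputs are described by a linear matrix inequality of any fixed size, with any auxiliary variables. The same holds for algebraic connectivity maintenance of a suitably sized robot team in three dimensions, at every small threshold. On an explicit family of safe sets, evaluating any sound and complete filter with a better exponent and at most exponential Hölder constant is NP-hard.

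## I. Introduction

Matrix control barrier functions (MCBFs) [1] enforce a constraint $H(x)\succeq0$ through a semidefinite program (SDP). They were designed for problems such as connectivity maintenance [4], where repeated eigenvalues make the safety margin nonsmooth. Gessow, Wu, Ames, and Lopez [2] showed that the MCBF condition rejects some safe inputs for every scalar decay rate. Their MOD condition uses a matrix multiplier instead, and at each boundary point it certifies exactly the inputs that do not decrease the margin.

Two questions remain. The first concerns the closed loop. An input that can be certified may still be modified, and a certificate at each point does not give one filter that accepts a safe controller everywhere. For scalar barriers, related necessity questions are treated by converse theorems [5]–[7]. The second concerns regularity. The filters in [1]–[3] are proved continuous, and conditions for Lipschitz continuity are left open in [1, Sec. III-C]. Robinson's counterexample, discussed in [8], shows that a particular quadratic program can have a non-Lipschitz minimizer, but it does not exclude a better formulation. It is therefore natural to look for a decay rule that is at once complete, Lipschitz, and expressible as an SDP.

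In this work, we show that no such rule exists in general, and we find the best regularity that can be guaranteed. For compact, well-posed safe sets with a Lipschitz derivative of $H$ (Assumption 1), we prove the following.

1. A sound, complete, Lipschitz filter with convex constraints always exists (Theorem 1). For $p$ scalar safety constraints, $p$ linear inequalities suffice (Proposition 1).
2. MOD with square-root decay and a bounded multiplier is always sound and complete, and yields a 1/2-Hölder filter (Theorem 2).
3. There are safe sets on which no sound and complete semidefinite filter, in the sense of Definition 1, has modulus of continuity $o(\sqrt r)$. One is a spectrahedron in $\mathbb R^{20}$ (Theorem 3). Another comes from the standard connectivity constraint (Theorem 5).
4. On a family of spectrahedra, exponent 1/2 also separates polynomial-time evaluation from NP-hardness, for sound and complete filters of any form with at most exponential Hölder constants (Theorem 4).

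The negative results share one mechanism. Near certain repeated eigenvalues, the sign pattern of $H$ restricts the kernel vectors that can occur, so the velocities of safe controllers are governed by copositive matrices. A filter more regular than $\sqrt r$ must reproduce the copositive cone in a limit. Bodirsky, Kummer, and Thom [9] proved that this cone has no semidefinite representation, and their theorem is our main external input.

## II. Preliminaries

### A. Notation

We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. The positive part $t_+=\max\{t,0\}$ is applied to symmetric matrices spectrally.

A matrix $Z\in\mathbb S^q$ is *copositive* if $\xi^\top Z\xi\ge0$ for all entrywise nonnegative $\xi$. It is *strictly copositive* if the inequality is strict for all such $\xi\ne0$.

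A *spectrahedral shadow of size $N$*, or *shadow*, is a set $\{z:\exists\,\theta,\ M(z,\theta)\succeq0\}$ with $M$ affine and $\mathbb S^N$-valued. Finite intersections, affine images and preimages, and dual cones of shadows are shadows [10, Thm. 3.5].

### B. Matrix Control Barrier Functions

Consider
$$\dot x=f(x)+g(x)u,\quad u\in\mathcal U,\qquad \mathcal C=\{x\in\mathbb R^n:H(x)\succeq0\},$$
where $H:\mathbb R^n\to\mathbb S^p$. Let $DH(x)[w]$ be the derivative in direction $w$, and let $\dot H(x,u)=DH(x)[f(x)+g(x)u]$.

**Assumption 1.** The maps $f$, $g$, and $DH$ are locally Lipschitz. The set $\mathcal C$ is nonempty and compact, and $\mathcal U$ is a compact shadow, such as a ball or a box. The set $\mathcal C$ is *well-posed* [2], [3]: at each $x\in\mathcal C$, some $u\in\mathcal U$ makes $\dot H(x,u)$ positive definite on $\ker H(x)$.

Assumption 1 holds throughout. The tangent cone of $\mathcal C$ is then
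$$T_{\mathcal C}(x)=\{w: v^\top DH(x)[w]\,v\ge0\ \text{ for all }v\in\ker H(x)\}.\tag{1}$$
Indeed, the inequalities are necessary. If they are strict for $v\neq0$, then $H(x+tw)\succ0$ for small $t>0$, and well-posedness makes such $w$ dense in the right side. By Nagumo's theorem [11], a Lipschitz vector field leaves $\mathcal C$ forward invariant if and only if it lies in $T_{\mathcal C}(x)$ at every $x\in\mathcal C$.

The MOD condition of [2], for a decay function $\alpha$, asks for $\Omega\in\mathbb R^{p\times p}$ with
$$\dot H(x,u)+\Omega^\top\alpha(H(x))+\alpha(H(x))\,\Omega\succeq0.\tag{2}$$

We need one strictly safe controller. Its construction follows [1], [3].

**Lemma 1.** *There are a compact neighborhood $\mathcal E$ of $\mathcal C$, a Lipschitz map $k_0:\mathcal E\to\mathcal U$, and $c_0,\omega_0>0$ such that $\dot H(x,k_0(x))+\omega_0H(x)\succeq c_0I$ on $\mathcal E$.*

*Proof.* At each $x\in\mathcal C$, well-posedness and a Schur complement give $u_x\in\mathcal U$ and $\omega_x>0$ with $\dot H(x,u_x)+\omega_xH(x)\succ0$. This persists near $x$. Take a finite cover, let $\omega_0$ be the largest of its rates, and combine its inputs by a smooth partition of unity. The resulting matrix is positive definite on $\mathcal C$, hence uniformly so on a compact neighborhood. ∎

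Below, $L_0$ is the Lipschitz constant of $k_0$ and $\Delta$ is the diameter of $\mathcal U$. The number $\kappa$ bounds the Lipschitz constant of $\dot H(x,\cdot)$ for $x\in\mathcal C$.

### C. Safety Filters

For $L>0$, let $\mathcal F_L$ be the set of $L$-Lipschitz controllers $k:\mathcal C\to\mathcal U$ that render $\mathcal C$ forward invariant.

**Definition 1.** A *filter* is a continuous map $\pi:\mathcal C\times\mathcal U\to\mathcal U$ from the state and nominal input to the applied input. Its *pass set*, *defect*, and *modulus* are
$$\begin{aligned}
\mathcal P(x)&=\{u\in\mathcal U:\pi(x,u)=u\},\\
\delta_L(\pi)&=\sup\{\operatorname{dist}(k(x),\mathcal P(x)):k\in\mathcal F_L,\ x\in\mathcal C\},\\
\mu_\pi(r)&=\sup\{\|\pi(x,u)-\pi(y,u)\|:x,y\in\mathcal C,\ \|x-y\|\le r,\ u\in\mathcal U\}.
\end{aligned}$$
The filter is

- *sound* if $f(x)+g(x)\pi(x,u)\in T_{\mathcal C}(x)$ for all $(x,u)$;
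- *$L$-complete* if $\delta_L(\pi)=0$, that is, $\pi(x,k(x))=k(x)$ for all $k\in\mathcal F_L$ and $x\in\mathcal C$;
- *semidefinite of size $N$* if every $\mathcal P(x)$ is a shadow of size at most $N$.

A filter is *semidefinite* if it is so for some $N$. The data of the matrix inequality may depend on $x$ in any way, including discontinuously and through global information about $\mathcal C$.

Any filter that projects the input onto a shadow of fixed size is semidefinite. So are the optimal decay filters of [2], since their fixed points are the feasible inputs of least decay penalty. In particular, wherever the nominal decay rate is feasible, those filters have the same pass set as the fixed-rate MCBF filter.

The next lemma turns a convex constraint into an equally regular filter. It uses the classical interpolation toward a strictly feasible point [12].

**Lemma 2.** *Let $\phi:\mathcal C\times\mathcal U\to\mathbb R$ be continuous, convex and $\kappa$-Lipschitz in $u$, with $\phi(x,k_0(x))\le-c_0$. Define*
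$$\pi(x,u)=u+\frac{\phi(x,u)_+}{c_0+\phi(x,u)_+}\,\big(k_0(x)-u\big).\tag{3}$$
*Then $\mathcal P(x)=\{u\in\mathcal U:\phi(x,u)\le0\}$, $\pi(x,u)\in\mathcal P(x)$, and*
$$\mu_\pi(r)\le\frac{\Delta}{c_0}\mu_\phi(r)+L_0r,\qquad \|\pi(x,u)-u\|\le\frac{\kappa\Delta}{c_0}\operatorname{dist}(u,\mathcal P(x)),$$
*where $\mu_\phi$ is defined like $\mu_\pi$.*

*Proof.* If $\phi(x,u)=t>0$, then $u\ne k_0(x)$, so $u$ is moved. Convexity gives $\phi(x,\pi(x,u))\le(c_0t-tc_0)/(c_0+t)=0$. The estimates hold because $t\mapsto t_+/(c_0+t_+)$ is $1/c_0$-Lipschitz and $\phi(x,u)_+\le\kappa\operatorname{dist}(u,\mathcal P(x))$. ∎

## III. Convex Filters: Complete and Lipschitz

Completeness alone is no obstacle to regularity. The following construction applies the Lipschitz envelope of McShane [13] to the inequalities in (1).

**Theorem 1.** *Under Assumption 1, for every $L>0$ there is a sound, $L$-complete, Lipschitz filter with convex pass sets.*

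*Proof.* Let $\mathcal N=\{(y,v):y\in\mathcal C,\ H(y)v=0,\ \|v\|=1\}$ and $\gamma=\kappa\max\{L,L_0\}$. Set
$$\phi(x,u)=\max_{(y,v)\in\mathcal N}\big\{-v^\top\dot H(y,u)v-\gamma\|x-y\|\big\}.\tag{4}$$
This function is $\gamma$-Lipschitz in $x$, and convex and $\kappa$-Lipschitz in $u$. For $k\in\mathcal F_L$ or $k=k_0$,
$$v^\top\dot H(y,k(x))v+\gamma\|x-y\|\ge v^\top\dot H(y,k(y))v.$$
The right side is nonnegative in the first case and at least $c_0$ in the second. Lemma 2 therefore gives an $L$-complete Lipschitz filter. Taking $y=x$ in (4) shows that it is sound. ∎

Constraint (4) ranges over all boundary points and kernel vectors. For scalar constraints it can be replaced by one inequality per constraint. Let $\Pi$ denote the nearest-point projection onto $\mathcal C$.

**Proposition 1.** *Let $H=\operatorname{diag}(h_1,\dots,h_p)$ satisfy Assumption 1, and let $L>0$. For small $\tau>0$ and then large $\gamma$, there is a sound, $L$-complete, Lipschitz filter whose pass set consists of the $u\in\mathcal U$ satisfying, for all $i$,*
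$$\dot h_i(x,u)\ge-\gamma\big(h_i(x)+r_i(x)\big),\qquad r_i(x)=\|x-\Pi(x-\tau\nabla h_i(x))\|.$$

*Proof.* Let $\beta>0$ be a Lipschitz constant of all $\nabla h_i$ on the convex hull of $\mathcal C$. If $x,y\in\mathcal C$ and $h_i(x)=0$, then
$$\nabla h_i(x)^\top(y-x)\ge-\tfrac\beta2\|y-x\|^2.\tag{5}$$
Hence $y-x+\frac{\beta}{2c_0}\|y-x\|^2(f+gk_0)(x)\in T_{\mathcal C}(x)$. A uniform bound $\operatorname{dist}(y-x,T_{\mathcal C}(x))=O(\|y-x\|^2)$ implies that $\Pi$ is single-valued and Lipschitz near $\mathcal C$ [14, Thms. 4.8 and 4.18]. Thus $r_i$ is Lipschitz for small $\tau$.

If $\tau\beta<1$ and $h_i(x)=0$, expanding $\|y-x+\tau\nabla h_i(x)\|^2$ and using (5) gives $r_i(x)=0$. The constraints therefore imply the tangent condition (1).

Let $k\in\mathcal F_L$, $F=f+gk$, and $y=\Pi(x-\tau\nabla h_i(x))$. Since $F(y)\in T_{\mathcal C}(y)$, optimality of $y$ gives $(y-x+\tau\nabla h_i(x))^\top F(y)\ge0$. Consequently,
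$$\nabla h_i(x)^\top F(x)\ge-\big(\|F(y)\|/\tau+\|\nabla h_i(x)\|\operatorname{Lip}F\big)\,r_i(x).$$
The coefficient is bounded uniformly in $x$ and $k$. Choose $\gamma\ge\omega_0$ above this bound, and apply Lemma 2 to $\phi=\max_i\{-\dot h_i-\gamma(h_i+r_i)\}$. ∎

## IV. Square-Root Decay: Complete and Semidefinite

We now use (2) with $\alpha(r)=\sqrt{r_+}$ and a bounded multiplier:
$$\dot H(x,u)+\Omega^\top H(x)_+^{1/2}+H(x)_+^{1/2}\,\Omega\succeq0,\qquad\|\Omega\|\le\gamma.\tag{6}$$
Together these form a linear matrix inequality of size $3p$ in $(u,\Omega)$. This decay function is not locally Lipschitz, so the invariance theorem of [2] does not cover it.

The following lemma is a matrix form of the classical Landau–Glaeser inequality, which bounds the rate of decrease of a nonnegative function by its square root.

**Lemma 3.** *If $H+\tau Z+\gamma^2\tau^2I\succeq0$ for all $\tau\ge0$, then $Z+\Omega^\top H^{1/2}+H^{1/2}\Omega\succeq0$ for some $\Omega$ with $\|\Omega\|\le\gamma$.*

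*Proof.* By a theorem of Yakubovich (see [15, Sec. 7]), a real symmetric matrix polynomial that is positive semidefinite on $\mathbb R$ equals $R(t)^\top R(t)$ for a real rectangular matrix polynomial $R$. Apply this to $H+t^2Z+\gamma^2t^4I$. Comparing coefficients gives $R=R_0+tR_1+t^2R_2$ with
$$R_0^\top R_0=H,\qquad R_2^\top R_2=\gamma^2I,\qquad Z=R_0^\top R_2+R_2^\top R_0+R_1^\top R_1.$$
Write $R_0=OH^{1/2}$ with $\|O\|\le1$, and take $\Omega=-O^\top R_2$. Then $Z+\Omega^\top H^{1/2}+H^{1/2}\Omega=R_1^\top R_1$. ∎

**Theorem 2.** *Under Assumption 1, for every $L>0$ and all large $\gamma$, there is a sound, $L$-complete, semidefinite filter whose pass set is given by (6) and whose modulus is $O(\sqrt r)$. It extends continuously to $\mathcal E\times\mathcal U$. For any continuous nominal controller with values in $\mathcal U$, every solution of the filtered system that starts in $\mathcal C$ remains there.*

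*Proof.* On $\mathcal E\times\mathcal U$, define $\pi$ by (3) with the SDP value
$$\phi(x,u)=-\max_{\|\Omega\|\le\gamma}\lambda_{\min}\big(\dot H(x,u)+\Omega^\top H(x)_+^{1/2}+H(x)_+^{1/2}\Omega\big).$$
This function is continuous, and it is convex and $\kappa$-Lipschitz in $u$. For large $\gamma$, the choice $\Omega=\frac{\omega_0}2H_+^{1/2}$ is allowed and gives $\phi(x,k_0(x))\le-c_0$. As in Lemma 2, the output of $\pi$ satisfies (6) throughout $\mathcal E$. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for $A,B\succeq0$ [16, Thm. X.1.1], we get $\mu_\pi(r)=O(\sqrt r)$.

*Soundness and invariance.* An eigenvector $v$ of $H(x)$ with nonpositive eigenvalue satisfies $H_+^{1/2}v=0$, so (6) gives $v^\top\dot Hv\ge0$. On $\mathcal C$ this is soundness. Along any solution, it shows that the right derivative of $\lambda_{\min}(H)$ is nonnegative whenever $\lambda_{\min}(H)\le0$. The margin therefore cannot become negative.

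*Completeness.* For $k\in\mathcal F_L$, the closed-loop speed and the Lipschitz constant of $x\mapsto\dot H(x,k(x))$ are bounded independently of $k$. Choose $2\gamma^2$ above the product of these bounds. Taylor's formula along the solution from $x\in\mathcal C$ gives
$$0\preceq H(x(\tau))\preceq H(x)+\tau\dot H(x,k(x))+\gamma^2\tau^2I,\qquad\tau\ge0.\tag{7}$$
By Lemma 3, $k(x)$ satisfies (6). ∎

**Remark 1.** A fixed decay rate is approximately complete. For $\omega\ge\omega_0$, apply Lemma 2 to $\phi=-\lambda_{\min}(\dot H+\omega H)$. This gives a sound semidefinite filter with Lipschitz constant $O(\omega)$. Setting $\tau=1/\omega$ in (7) gives $\phi(x,k(x))\le\gamma^2/\omega$, so by (3) the defect is $O(1/\omega)$.

Table I compares the three general constructions.

**Table I. Guarantees of three sound filters under Assumption 1.**

| Constraint | Pass set | Regularity | Defect |
|---|---|---|---|
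| Fixed rate $\omega$ | semidefinite | Lipschitz, constant $O(\omega)$ | $O(1/\omega)$ |
| Envelope (4) | convex | Lipschitz | $0$ |
| Square-root MOD (6) | semidefinite | 1/2-Hölder | $0$ |

## V. Semidefinite Filters: The Square-Root Limit

From now on, the system is $\dot x=u$ and $\mathcal U$ is the closed unit ball. For $q\ge2$, let $x=(d,B)\in\mathbb R^q\times\mathbb S^q$ with $\|x\|^2=\|d\|^2+\|B\|_F^2$, and let
$$\mathcal C_q=\left\{(d,B):\begin{bmatrix}\operatorname{diag}(d)&B\\B&I\end{bmatrix}\succeq0,\ \ \mathbf 1^\top d\le1\right\}.\tag{8}$$
This is a compact spectrahedron. Its matrix constraint is equivalent to
$$S(x)\triangleq\operatorname{diag}(d)-B^2\succeq0.$$
Both descriptions satisfy Assumption 1, because motion toward $x_c=(\mathbf 1/(2q),0)$ is strictly inward.

**Theorem 3.** *Consider $\dot x=u$, $\|u\|\le1$, with safe set $\mathcal C_5\subset\mathbb R^{20}$. For every $L>0$ and $N$, there are $c,r_0>0$ such that every sound semidefinite filter $\pi$ of size $N$ satisfies*
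$$\delta_L(\pi)+\mu_\pi(r)\ge c\sqrt r,\qquad0<r\le r_0.\tag{9}$$

**Corollary 1.** *On $\mathcal C_5$, no sound, $L$-complete, semidefinite filter is Lipschitz, or Hölder with exponent above 1/2. Moreover, a sound semidefinite filter of size $N$ that is $\Lambda$-Lipschitz in the state, with $\Lambda\ge1$, has $\delta_L(\pi)\ge c'/\Lambda$, where $c'>0$ depends only on $L$ and $N$.*

*Proof.* For the first claim, set $\delta_L(\pi)=0$ in (9). For the second, take $\sqrt r=\min\{\sqrt{r_0},c/2\}/\Lambda$. ∎

Both semidefinite rows of Table I are thus optimal in order on this set. In particular, no semidefinite decay rule of fixed size improves the order of the trade-off in Remark 1.

We prove Theorem 3 through a general criterion, which is used again in Section VII.

### A. Limits of Semidefinite Constraints

The first step combines the slack factorizations of Gouveia, Parrilo, and Thomas [17] with a rescaling in the manner of Briët, Dadush, and Pokutta [18]. The analogous closedness of positive semidefinite rank for finite matrices appears in [19].

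**Lemma 4.** *If nonempty compact shadows $K_j$ of size at most $N$ converge in the Hausdorff metric to a compact set $K$, then $K$ is a shadow.*

*Proof.* Let $\sigma_j$ and $\sigma$ be the support functions of $K_j$ and $K$, and let $R$ bound all the diameters.

Restrict the matrix inequality defining $K_j$ to the affine hull of its feasible set, and remove its common kernel there. It is then strictly feasible. By SDP duality, there are matrices $A_j(z),B_j(\ell)\succeq0$ of size at most $N$ with
$$\sigma_j(\ell)-\ell^\top z=\operatorname{tr}\big(A_j(z)B_j(\ell)\big)\le R,\qquad z\in K_j,\ \|\ell\|=1.$$
Here $A_j(z)$ is the matrix at a feasible lift of $z$, and $B_j(\ell)$ is a dual optimizer.

Among all such factorizations, take one of least size. Neither family then has a common kernel vector, since otherwise both could be compressed. Hence some average of the $B_j(\ell)$ is positive definite, which bounds the $A_j(z)$. The closed convex hull of the $A_j(z)$ is therefore compact, and it contains a positive definite matrix.

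Let $\bar A$ maximize the determinant on this hull. Replace $A_j$ by $\bar A^{-1/2}A_j\bar A^{-1/2}$ and $B_j$ by $\bar A^{1/2}B_j\bar A^{1/2}$. The maximizer is now $I$, so first-order optimality gives $\operatorname{tr}A_j(z)\le N$. Since $I$ lies in the hull, also $\operatorname{tr}B_j(\ell)\le R$. Pad all factors with zeros to size $N$.

Pass to a subsequence along which $B_j(\ell)\to B(\ell)$ for every $\ell$ in a countable dense subset $\mathcal D$ of the unit sphere. Then
$$K=\{z:\exists A\succeq0,\ \ \sigma(\ell)-\ell^\top z=\operatorname{tr}(AB(\ell))\ \text{ for all }\ell\in\mathcal D\}.$$
For $z\in K$, take $z_j\in K_j$ tending to $z$ and a cluster point $A$ of $A_j(z_j)$. Conversely, the equations imply $\ell^\top z\le\sigma(\ell)$ on $\mathcal D$, so $z\in K$. The equations define an affine subspace of pairs $(z,A)$, so $K$ is a shadow. ∎

### B. A Copositive Obstruction

**Proposition 2.** *Let $\dot x=u$, $\|u\|\le1$. Suppose that for small $s>0$ there are states $x_s\in\mathcal C$ and linear maps $w_s:\mathbb S^5\times\mathbb R\to\mathbb R^n$ with the following properties.*

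*(i) For every strictly copositive $Z$, there are $t\in\mathbb R$ and $M>0$ such that, for all small $s$, the vector $w_s(Z,t)$ is the value at $x_s$ of a vector field that is bounded by $M$, is $M$-Lipschitz, and leaves $\mathcal C$ forward invariant.*

*(ii) For every entrywise positive $\xi\in\mathbb R^5$, there are $y_s\in\mathcal C$ with $\|y_s-x_s\|=O(s^2)$ and bounded vectors $n_s$ such that $n_s^\top w\ge0$ on $T_{\mathcal C}(y_s)$ and*
$$\lim_{s\to0}s^{-1}n_s^\top w_s(Z,t)=\xi^\top Z\xi\quad\text{for all }(Z,t).$$

*Then the conclusion of Theorem 3 holds for $\mathcal C$.*

*Proof.* Suppose not. Then for some $L$ and $N$ there are sound semidefinite filters $\pi_j$ of size $N$ and numbers $0<r_j\le1/j$ with $\delta_L(\pi_j)+\mu_{\pi_j}(r_j)<\sqrt{r_j}/j^2$. Setting $s_j=\sqrt{r_j}/j$ gives
$$\delta_L(\pi_j)+\mu_{\pi_j}(j^2s_j^2)<s_j/j.\tag{10}$$
Let $K_j$ consist of the $Z\in\mathbb S^5$ for which some $(t,u)$ satisfies
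$$\|Z\|_F^2+t^2\le1,\qquad u\in\mathcal P_j(x_{s_j}),\qquad\|u-w_{s_j}(Z,t)\|\le s_j/j.$$
These are compact shadows of bounded size inside the unit ball. They contain $0$, because the zero controller is safe. By Blaschke's selection theorem, a subsequence converges to a compact set $K$, which is a shadow by Lemma 4.

Let $Z$ be strictly copositive. A fixed small positive multiple of each field in (i) belongs to $\mathcal F_L$. By (10), a fixed positive multiple of $Z$ lies in $K_j$ for all large $j$, and hence in $K$.

Conversely, let $Z_j\in K_j$ tend to $Z\in K$, with witnesses $(t_j,u_j)$. Fix a positive $\xi$. For large $j$ we have $\|y_{s_j}-x_{s_j}\|\le j^2s_j^2$. Soundness, the identity $\pi_j(x_{s_j},u_j)=u_j$, and (10) give
$$0\le n_{s_j}^\top\pi_j(y_{s_j},u_j)\le n_{s_j}^\top w_{s_j}(Z_j,t_j)+2\|n_{s_j}\|\,s_j/j.$$
The linear functionals in (ii) converge uniformly on bounded sets. Dividing by $s_j$ and taking limits yields $\xi^\top Z\xi\ge0$. Thus every element of $K$ is copositive.

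The closed conic hull of $K$ is therefore the cone of copositive $5\times5$ matrices. This hull is the double dual cone of $K$, so it is a shadow. But the cone of copositive $q\times q$ matrices is not a shadow for any $q\ge5$ [9], a contradiction. ∎

### C. Proof of Theorem 3

We keep the constants explicit for use in Section VI. Let
$$B_0=I+J,\qquad x_s=\big(s^2(q+1)^2\mathbf 1,\ sB_0\big),\qquad0<s\le\frac1{5q^3}.$$
Since $\|B_0\|=q+1$, we have $x_s\in\mathcal C_q$. For $Z\in\mathbb S^q$, let $w(Z)=(0,W)$, where $W$ solves $B_0W+WB_0=-Z$. Since $B_0\succeq I$, we have $\|W\|_F\le\|Z\|_F/2$.

**Lemma 5.**

*(a) If $Z$ is copositive and $\|Z\|_F\le q^2$, then $w(Z)/(6q^3)$ is the value at $x_s$ of a controller in $\mathcal F_1$.*

*(b) For entrywise positive $\xi$, let $y_s=(d,sB_0)$ with $d_i=s^2(B_0^2\xi)_i/\xi_i$. If $\mathbf 1^\top d\le1$, then $y_s\in\mathcal C_q$, and some $n_s$ with $\|n_s\|\le2\|\xi\|^2$ satisfies*
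$$n_s^\top w\ge0\ \text{ on }T_{\mathcal C_q}(y_s),\qquad n_s^\top w(Z)=s\,\xi^\top Z\xi\ \text{ for all }Z.$$

*Proof.* (a) With $r=\|x-x_s\|$, define
$$F(x)=(2q^2r\mathbf 1,\ W),\qquad k(x)=\frac{(1-2qr)_+}{6q^3}F(x).$$
On the ball $r\le1/(2q)$ we have $\|F\|\le2q^2$, $\operatorname{Lip}F\le2q^{5/2}$, and $\mathbf 1^\top d<1$. Thus $k$ is bounded by $1$ and is 1-Lipschitz, and only the constraint $S\succeq0$ needs checking. Since $\|B-sB_0\|\le r$,
$$DS(x)[F(x)]=2q^2rI-BW-WB\succeq sZ+q^2rI.$$

If $r\ge s$, the right side is positive semidefinite.

If $r<s$, all entries of $B$ are positive, so all off-diagonal entries of $S(x)$ are negative. Let $x\in\mathcal C_q$ and $S(x)v=0$. If $v$ had entries of both signs, its entrywise absolute value would satisfy $|v|^\top S|v|<v^\top Sv=0$, which is impossible. Hence $v$ or $-v$ is nonnegative, and $v^\top Zv\ge0$.

In both cases $k(x)$ satisfies (1).

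(b) We have $S(y_s)\xi=0$ and
$$v^\top S(y_s)v=s^2\sum_{i<j}(B_0^2)_{ij}\,\xi_i\xi_j\Big(\frac{v_i}{\xi_i}-\frac{v_j}{\xi_j}\Big)^2\ge0.$$
Define $n_s^\top w=\xi^\top DS(y_s)[w]\,\xi$. The claims follow from (1), the identity $DS(y_s)[w(Z)]=sZ$, and the bound $\|DS(y_s)[w]\|\le(1+2s(q+1))\|w\|\le2\|w\|$. ∎

For $q=5$ and $w_s(Z,t)=w(Z)$, part (a) gives property (i) of Proposition 2 after scaling, and part (b) gives property (ii). This proves Theorem 3. ∎

## VI. Computational Hardness

Theorem 3 leaves open whether some other efficient method could evaluate a filter like that of Theorem 1. The next result makes no assumption on the pass sets.

Call a family of filters $\pi_q$ for $\mathcal C_q$ *efficient* if one algorithm computes $\pi_q(x,u)$ at rational arguments to accuracy $2^{-b}$, in time polynomial in $q$, $b$, and the bit length of $(x,u)$.

**Theorem 4.** *Consider $\dot x=u$, $\|u\|\le1$, with the safe sets $\mathcal C_q$, $q\ge2$.*

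*(a) There is an efficient family of sound, 1-complete filters with $\mu_{\pi_q}(r)\le\operatorname{poly}(q)\sqrt r$.*

*(b) Fix $\theta\in(1/2,1]$ and an integer $a\ge1$. If there is an efficient family of sound, 1-complete filters with $\mu_{\pi_q}(r)\le2^{q^a}r^\theta$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* (a) Use Theorem 2 with the affine description (8). Lemma 1 holds with $k_0(x)=(x_c-x)/3$, $\omega_0=1/3$, and $c_0=1/(6q)$. All constants in the proof of Theorem 2 are then polynomial in $q$. Evaluating $\phi$ means minimizing a Lipschitz convex function over a spectral-norm ball. That function can be approximated to $b$ bits in polynomial time, so the ellipsoid method applies [20].

(b) We use the hardness of testing copositivity [21], in the form of the independent set problem. Let $A$ be the adjacency matrix of a graph on $q$ vertices, let $1\le\nu<q$ be an integer, and set
$$Z=\nu(I+A)-J,\qquad u=\frac{w(Z)}{6q^3}.$$
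The entries of $Z$ are at most $q$ in absolute value, so $\|Z\|_F\le q^2$ and $u\in\mathcal U$. Choose a power of two $s\le1/(5q^3)$ with
$$s^{2\theta-1}\le\frac{2^{-q^a}}{2304\,q^{10}}.$$
This can be done so that $(x_s,u)$ is rational and computable in polynomial time.

Suppose the graph has no independent set of size $\nu+1$. The Motzkin–Straus theorem [22] states that the minimum of $\xi^\top(I+A)\xi$ over the probability simplex is the reciprocal of the independence number. Hence $Z$ is copositive. Lemma 5(a) and completeness give $\pi_q(x_s,u)=u$.

Otherwise, let $\chi$ be the indicator vector of such a set, and let $\xi=\chi+\mathbf 1/(3q^3)$. Since $\chi^\top Z\chi=-(\nu+1)\le-2$, we have $\xi^\top Z\xi\le-1$. The entries of $\xi$ lie in $[1/(3q^3),2]$. In Lemma 5(b), therefore,
$$0<d_i\le24q^5s^2,\qquad\mathbf 1^\top d\le1,\qquad\|y_s-x_s\|\le24q^6s^2,\qquad\|n_s\|\le8q.$$
Soundness gives $n_s^\top\pi_q(y_s,u)\ge0$, while $n_s^\top u\le-s/(6q^3)$. Thus $\|\pi_q(y_s,u)-u\|\ge s/(48q^4)$, and
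$$\|\pi_q(x_s,u)-u\|\ge\frac{s}{48q^4}-2^{q^a}\cdot24q^6s^{2\theta}\ge\frac{s}{96q^4}.$$
One evaluation with polynomially many bits distinguishes the two cases. ∎

## VII. Connectivity Maintenance

We now show that the obstruction occurs in the application that motivated MCBFs.

### A. System Setup

Consider $\nu$ robots with positions $x_a\in\mathbb R^3$, dynamics $\dot x=u$, and $\|u\|\le1$. We use the link weights of [4] with unit range and any fixed $\sigma>0$:
$$\psi_{ab}(x)=\exp\!\big((1-\|x_a-x_b\|^2)_+^2/\sigma\big)-1.$$
The Laplacian is defined by $v^\top\mathcal L(x)v=\sum_{a<b}\psi_{ab}(x)(v_a-v_b)^2$. The safe set is
$$\mathcal C=\{x:\lambda_2(\mathcal L(x))\ge\varepsilon,\ \|\bar x\|\le1\},\tag{11}$$
where the bound on the centroid $\bar x$ only serves to make $\mathcal C$ compact. The matrix $H$ has two blocks: $\mathcal L-\varepsilon I$ restricted to $\mathbf 1^\perp$, and $1-\|\bar x\|^2$. An *active vector* at $y\in\mathcal C$ is a unit vector $v\perp\mathbf 1$ with $\mathcal L(y)v=\varepsilon v$.

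For $0<\varepsilon<e^{1/\sigma}-1$, Assumption 1 holds. To see this, note that a small multiple of the velocity $-x$ moves the centroid inward and strictly increases the weight of every existing link of positive length. If two robots coincide, the difference of their coordinate vectors is an eigenvector of $\mathcal L$ with eigenvalue above $\varepsilon$. An active vector therefore takes equal values at coincident robots. Being nonconstant on a connected graph, it differs across some link of positive length, so this velocity is strictly inward.

**Theorem 5.** *There are a team size $\nu$ and $\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$, the conclusions of Theorem 3 and Corollary 1 hold for the safe set (11).*

The rest of this section verifies the hypotheses of Proposition 2.

### B. A Formation with Ten Arms

Place a hub robot at the center of a regular icosahedron, and choose ten of the rays through its vertices. Points on different rays at radii at least $0.96$ are more than $1$ apart.

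Start a curve on each ray at radius $3/2$ and follow the ray to radius $2$. Outside that ball, route the curves so that each pair has exactly one *encounter*. At an encounter, the two curves are straight perpendicular segments passing at distance exactly $1$. All other pairs of points on different curves are more than $1$ apart. In three dimensions this can be arranged with the encounters far from each other and from the remaining parts of the curves.

Place robots along each curve at spacing less than $1$, including at its starting point and its encounter points. Make the straight segments long enough that the neighbors of an encounter robot lie on its own segment. Add one robot on ray $i$ at radius $\rho_i\in(0.96,1)$. This gives ten connected *arms*, each joined to the hub by one link, with no links between arms.

The smallest eigenvalue of the principal submatrix of $\mathcal L$ on arm $i$ is continuous in $\rho_i$, positive for $\rho_i<1$, and zero at $\rho_i=1$. For every small $\varepsilon$, choose the $\rho_i$ so that all ten eigenvalues equal $\varepsilon$. Translate the centroid to the origin and call this formation $x_0$.

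By the Perron–Frobenius theorem, each of the ten eigenvalues is simple and has a positive eigenvector. Normalize these eigenvectors to have entry sum $1$, extend them by zero, and make them the columns of $P\in\mathbb R^{\nu\times10}$. Interlacing gives $\lambda_2(\mathcal L(x_0))\ge\varepsilon$, and the eigenspace for $\varepsilon$ is
$$\mathcal V_0=\{P\zeta:\zeta\in\mathbb R^{10},\ \mathbf 1^\top\zeta=0\}.$$
Indeed, pairing the eigenvalue equation on an arm with its Perron vector forces the hub entry to vanish. The equations on the arms then give $v=P\zeta$, and the sum of all equations gives $\mathbf 1^\top\zeta=0$. These conditions are also sufficient.

Write $\zeta=(\zeta',\zeta'')\in\mathbb R^5\times\mathbb R^5$, and let
$$\eta=(\mathbf 1,-\mathbf 1)\in\mathbb R^{10},\qquad c_{ij}=2+\eta_i\eta_j>0.$$
For $G\in\mathbb S^\nu$, define the quadratic form $\widehat G(\zeta)=(P\zeta)^\top GP\zeta$ on $\mathbf 1^\perp$. We use two kinds of velocities.

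*Arm translations.* Let $e_i$ translate arm $i$ along its ray toward the hub. To first order, only its hub link changes weight. Scale $e_i$ so that the form of $D\mathcal L(x_0)[e_i]$ is $\zeta_i^2$.

*Encounter motions.* For $i<j$, let $a$ and $b$ be the robots of arms $i$ and $j$ at their encounter. Let $e_{ij}$ move only $a$, directly toward $b$, and let $e=\sum_{i<j}e_{ij}$. A displacement $\tau>0$ creates a link of weight $4\tau^2/\sigma+O(\tau^3)$. Scale $e_{ij}$ so that
$$\psi_{ab}(y)\,P_{ai}P_{bj}=c_{ij}s^2+o(s^2)\quad\text{whenever }y=x_0+se+o(s),\ s\downarrow0.\tag{12}$$

The motion $e_{ij}$ is perpendicular to the existing links of $a$, so $D\mathcal L(x_0)[e_{ij}]=0$. The map $D\mathcal L$ is built from smooth functions and positive parts, so it has one-sided directional derivatives. Differentiating the weights gives
$$D\mathcal L(x_0+se)[e_{ij}]=s\Gamma_{ij}+o(s),\qquad\widehat\Gamma_{ij}(\zeta)=-4c_{ij}\zeta_i\zeta_j+\text{a diagonal form}.\tag{13}$$

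Integrate (13) in $s$, and note that $\sum_{i,j}c_{ij}\zeta_i\zeta_j=(\eta^\top\zeta)^2$ on $\mathbf 1^\perp$. For a suitable fixed $d^0\in\mathbb R^{10}$, the states
$$x_s(d)=x_0+se+s^2\sum_i(d_i-d_i^0)e_i$$
then satisfy, uniformly for bounded $d$,
$$\mathcal L(x_s(d))=\mathcal L(x_0)+s^2G_d+o(s^2),\qquad\widehat G_d(\zeta)=\sum_id_i\zeta_i^2-(\eta^\top\zeta)^2.\tag{14}$$
By first-order eigenvalue perturbation [23], $(\lambda_2(\mathcal L(x_s(d)))-\varepsilon)/s^2$ tends to the minimum of $v^\top G_dv$ over unit $v\in\mathcal V_0$. The corresponding unit eigenvectors accumulate only at minimizers.

Set $x_s=x_s(11\cdot\mathbf 1)$. The form in (14) is then positive definite, so $x_s\in\mathcal C$ for small $s$.

The forms $\zeta_i^2$ and $\widehat\Gamma_{ij}$ span all quadratic forms. We can therefore choose
$$w_s(Z,t)=\sum_{i<j}\beta_{ij}e_{ij}+s\sum_i\beta_ie_i,$$
with coefficients linear in $(Z,t)$ and independent of $s$, so that
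$$D\mathcal L(x_s)[w_s(Z,t)]=s\Gamma+o(s),\qquad\widehat\Gamma(\zeta)=\zeta'^\top Z\zeta'+t\|\zeta'+\zeta''\|^2.\tag{15}$$
Since $D\mathcal L$ is locally Lipschitz, (15) also holds at states within $O(s^2)$ of $x_s$.

### C. Analysis of the Active Vectors

Call a vector *one-signed* if it has no two entries of opposite sign. The next lemma replaces the sign argument in Lemma 5(a).

**Lemma 6.** *Let $s_k\to0$ and $y_k\in\mathcal C$ with $\|y_k-x_{s_k}\|=o(s_k)$. If active vectors $v_k$ at $y_k$ converge to $P\zeta$, then $\zeta'$ or $\zeta''$ is one-signed.*

*Proof.* Suppose neither is. Let $m_0=|\mathbf 1^\top\zeta'|=|\mathbf 1^\top\zeta''|$, and choose $m_1$ with
$$m_0<m_1<\min\{\|\zeta'\|_1,\|\zeta''\|_1\}.$$
Subtract the hub entry from every entry of $v_k$ to obtain $z$. Then $z\to P\zeta$, $\|z\|\ge1$, and $z^\top\mathcal L(y_k)z=\varepsilon$. The sum $\bar z_i$ of the entries of $z$ on arm $i$ tends to $\zeta_i$.

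As unit complex numbers $\theta_i$ vary, $|\sum_{i\le5}\theta_i\bar z_i|$ takes every value between $|\sum_{i\le5}\bar z_i|$ and $\sum_{i\le5}|\bar z_i|$. The same is true for $i>5$. For large $k$, we can thus choose the $\theta_i$ so that
$$\sum_{i\le5}\theta_i\bar z_i=m_1,\qquad\sum_{i>5}\theta_i\bar z_i=-m_1.$$
Multiply the entries of $z$ on arm $i$ by $\theta_i$ to obtain $\tilde z$. Then $\tilde z\perp\mathbf 1$ and $\|\tilde z\|\ge1$. Since $y_k\in\mathcal C$,
$$\tilde z^*\mathcal L(y_k)\tilde z-z^\top\mathcal L(y_k)z\ge0.$$
Links within an arm and links to the hub contribute equally to both terms, so only the encounter links remain. Pass to a subsequence along which the $\theta_i$ converge, and divide by $s_k^2$. By (12), the limit is
$$\sum_{i,j}c_{ij}\zeta_i\zeta_j\big(1-\operatorname{Re}\theta_i\bar\theta_j\big)=(\eta^\top\zeta)^2-\Big|\sum_i\eta_i\theta_i\zeta_i\Big|^2=4m_0^2-4m_1^2<0,$$
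a contradiction. ∎

*Proof of Theorem 5.* We check the two properties in Proposition 2.

*Property (i).* Let $Z$ be strictly copositive. Let $\mathcal Q$ be the closed cone of $\zeta\perp\mathbf 1$ for which $\zeta'$ or $\zeta''$ is one-signed. If $\zeta\in\mathcal Q$ is nonzero and $\zeta'+\zeta''=0$, then $\zeta'^\top Z\zeta'>0$. By compactness, for some large $t$ the form $\widehat\Gamma$ in (15) is positive on $\mathcal Q\setminus\{0\}$. Fix this $t$ and write $w_s=w_s(Z,t)$.

There is $c>0$ such that $v^\top\Gamma v\ge c$ whenever $s\le c$, $\|y-x_s\|\le cs$, and $v$ is active at $y$. Otherwise, taking $c=1/k$ and passing to a limit would contradict Lemma 6.

For such $(y,v)$ and small $s$, (15) gives $v^\top D\mathcal L(x_s)[w_s]v\ge0$. If instead $\|y-x_s\|>cs$, then $\|D\mathcal L(x_s)[w_s]\|=O(s)=O(\|y-x_s\|)$. Since $D\mathcal L$ is Lipschitz on $\mathcal C$, both cases yield
$$v^\top D\mathcal L(y)[w_s]\,v\ge-M_1\|y-x_s\|$$
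for every active pair $(y,v)$, with $M_1$ independent of $s$.

Let $\bar e=\sum_ie_i$. The form of $D\mathcal L(x_0)[\bar e]$ is $\|\zeta\|^2$. Hence $v^\top D\mathcal L(y)[\bar e]v\ge c_1>0$ for all active pairs with $y$ in a fixed small ball around $x_0$. Shrink the ball so that the centroid constraint is inactive on it. Let $\chi$ be a smooth nonnegative cutoff supported in this ball and equal to $1$ near $x_0$. The field
$$\chi(y)\Big(w_s+\frac{M_1}{c_1}\|y-x_s\|\,\bar e\Big)$$
satisfies (1) and equals $w_s$ at $x_s$. It is bounded and Lipschitz uniformly in $s$.

*Property (ii).* For entrywise positive $\xi$, let $\zeta^\star=(\xi,-\xi)$ and $d_i=\|\zeta^\star\|_1/|\zeta_i^\star|$. Since $\sum_i1/d_i=1$, the Cauchy–Schwarz inequality gives $\widehat G_d\ge0$, with equality exactly at the multiples of $\zeta^\star$.

Fix $\tau>0$. For small $s$, (14) shows that $\lambda_2>\varepsilon$ at $x_s(d+\tau\mathbf 1)$ and $\lambda_2<\varepsilon$ at $x_s(d-\tau\mathbf 1)$. By the intermediate value theorem, there are $\tau_s\to0$ such that $\lambda_2=\varepsilon$ at $y_s=x_s(d+\tau_s\mathbf 1)$. Then $y_s\in\mathcal C$ and $\|y_s-x_s\|=O(s^2)$, and suitably scaled active vectors $v_s$ at $y_s$ converge to $P\zeta^\star$.

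Define $n_s^\top w=v_s^\top D\mathcal L(y_s)[w]\,v_s$. These functionals are bounded, and they are nonnegative on $T_{\mathcal C}(y_s)$. By (15),
$$s^{-1}n_s^\top w_s(Z,t)\to\widehat\Gamma(\zeta^\star)=\xi^\top Z\xi.$$
Proposition 2 now gives (9), and Corollary 1 follows as before. ∎

## VIII. Conclusion

This paper determined the regularity that can be guaranteed for a semidefinite safety filter that leaves all safe controllers of a given Lipschitz constant unchanged. Under Assumption 1, matrix optimal decay with square-root decay achieves Hölder exponent 1/2. No semidefinite filter does better in general, even for a convex safe set or for connectivity maintenance. Complete Lipschitz filters exist, but on the sets $\mathcal C_q$ they are NP-hard to evaluate if their constants grow at most exponentially. For scalar constraints, linear inequalities suffice.

The lower bounds are worst-case statements. The two semidefinite obstructions arise near zero eigenvalues of multiplicity five and nine. We have not determined the smallest multiplicity at which such an obstruction can occur, or whether it occurs for planar robot teams.
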